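# Fair Prices Are Rare in Large Random Nonconvex Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close a common price can bring self-interested participants to a social optimum. There are $N$ independent random participants with on/off decisions, and a fixed number $M$ of common goods. The data have a bounded density that satisfies a continuity condition. The social cost is either a quadratic penalty with bounded curvature $\beta\gg1/N$, or a system of binding capacity constraints. We find the asymptotic expected number of nearly optimal allocations that some price supports. For the quadratic penalty, a price supporting the exact optimum exists with probability asymptotic to an explicit constant times $(\log^2(\beta N)/(\beta N))^{M/2}$. Even with the best price and the best resolution of ties, the loss is of order $\beta$. For impacts distributed uniformly in a ball it is of order $\beta M$, which matches the worst-case upper bound. The difference between the primal and dual optimal values is only of order $\log^2(\beta N)/N$, and we determine its constant.

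**Keywords:** nonconvex optimization, price of anarchy, duality gap, random knapsack problem, hyperplane arrangement.

## 1 Introduction

Many decisions that affect a shared resource are indivisible. A plant operates or stays closed, and a project is funded or dropped. A regulator would like to guide such decisions by posting one price for each resource. We measure what this costs in a typical large market.

Consider the problem

$$\text{minimize }\ F(x)=\sum_{i=1}^N p_ix_i+f\Big(\sum_{i=1}^N g_ix_i\Big),\qquad\text{subject to }\ x\in\{0,1\}^N. \tag{1}$$

Here $p_i\in\Re$ is the private cost of participant $i$, the vector $g_i\in\Re^M$ is its impact on the common goods, and $\|g_i\|\le\delta$. We treat two social costs.

- **Penalty model:** $f(y)=\frac\beta2\|y-Nb\|^2$.
- **Constrained model:** $f(y)=0$ if $y\le Nb$, and $f(y)=\infty$ otherwise.

At a price $\mu\in\Re^M$, participant $i$ minimizes $(p_i+\mu^Tg_i)x_i$. We call $x$ *priced* if it consists of best responses to some $\mu$.

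Wang [13] asked, for general nonconvex participants, whether there is a *fair* price, meaning one whose best responses form a global optimum. She proved an approximate version. For a $\beta$-smooth cost, suitably coordinated best responses to the optimal dual multiplier lose at most $2\beta M^2\delta^2$. Bonnans et al. [3] reduced the dependence on $M$ to linear. These are worst-case bounds for one particular price, which leaves a natural question:

> In a typical market, how much better can one do by choosing the price freely, with full knowledge of the data?

We answer it for independent participants under Assumptions 1 and 2 below. In the penalty model, a free choice of price improves the loss by at most a constant factor, in probability. In both models, an exactly fair price exists with vanishing probability, and we find this probability up to a factor $1+o(1)$. The loss is not explained by the difference between the primal and dual optimal values, which is of smaller order.

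Most bounds for problems like (1) rest on the Shapley–Folkman lemma [12, 1]. Hsu et al. [9] bound the over-demand that ties cause at equilibrium prices. The paper [14] bounds from below the probability of an equilibrium when convex and nonconvex agents are mixed at random. Our participants are all nonconvex, and our fair price need not clear the market or solve the dual problem.

The closest results concern random integer programs. For the random knapsack problem, Lueker [10] bounded the integrality gap by $\mathcal O(\log^2N/N)$, and Goldberg and Marchetti-Spaccamela [7] showed that this order is correct. Dyer and Frieze [6] extended the upper bound to several constraints. Borst et al. [4, 5] obtained a polynomial dependence on $M$.

We borrow from [6] the idea of repairing a solution by switching nearly indifferent participants, and of using disjoint groups to bound the tail. Our question requires the exact constant in the cost of this repair. It also requires a count over all prices, for which we use the classical device of labeling a cell by its lowest vertex [11]. We know of no earlier determination of the constant, or of the probability of a fair price.

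**Outline** Section 2 sets up the model. Section 3 states the results and derives their consequences. Section 4 finds the cost of a central repair. Section 5 counts priced allocations and proves the theorems. Section 6 concludes.

**Notation** Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\omega_M$ is the volume of the unit ball. We write $a_N\sim b_N$ if $a_N/b_N\to1$. In all limits, $M$ and the distribution of the data are fixed. The positive constants $c,C$ may depend on them and may change between lines. An event holds *with high probability* if its probability tends to one. A quantity is *negligible* if it is $\mathcal O(N^{-k})$ for every $k$.

## 2 Primal and Dual Problems in a Random Market

In this section we state our assumptions and express the objective relative to a given price. Let $h_i(\mu)=p_i+\mu^Tg_i$.

**Assumption 1** *The pairs $(p_i,g_i)$ are independent, with a common bounded density $\psi$ of bounded support. There is a price $\bar\mu$ such that*

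*(a) $\mathbf E[g_i\,1\{h_i(\bar\mu)<0\}]=b$;*

*(b) $\psi$ is continuous at $(-\bar\mu^Tg,g)$ for almost every $g$;*

*(c) $\kappa:=\int\psi(-\bar\mu^Tg,g)\,dg>0$.*

Thus $\bar\mu$ meets the target on average, and some participants are nearly indifferent at that price.

**Assumption 2** *In the penalty model, $\beta=\beta_N$ is bounded and $\beta N\to\infty$. In the constrained model, every coordinate of $\bar\mu$ is positive.*

Let $f^\star$ be the conjugate of $f$. The dual function is $Q(\mu)=-f^\star(\mu)+\sum_i\min\{h_i(\mu),0\}$. We write $F^*=\min F$ and $Q^*=\sup Q$. Define

$$z(\mu)=Nb+\mu/\beta,\qquad D_\mu(y)=\tfrac\beta2\|y\|^2$$

in the penalty model. In the constrained model, for $\mu>0$, define

$$z(\mu)=Nb,\qquad D_\mu(y)=\begin{cases}-\mu^Ty& \text{if } y\le0,\\ \infty&\text{otherwise.}\end{cases}$$

In both cases $z=\nabla f^\star$, and $f(u)+f^\star(\mu)-\mu^Tu=D_\mu(u-z(\mu))$.

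Let $x$ be a best response to $\mu$. Its *residual* is $y=\sum_ig_ix_i-z(\mu)$. Switching the decision of participant $i$ changes the residual by $v_i=(1-2x_i)g_i$. Write $v_S=\sum_{i\in S}v_i$. If $x'$ differs from $x$ exactly on $S$, then

$$F(x')-Q(\mu)=\sum_{i\in S}|h_i(\mu)|+D_\mu(y+v_S). \tag{2}$$

We call $|h_i(\mu)|$ the *switching cost* of participant $i$. Our main object is the loss at the best price,

$$\Lambda_N=\min\{F(x)-F^*\mid x\text{ is priced and }F(x)<\infty\},$$

where $\min\emptyset=\infty$. A fair price exists exactly when $\Lambda_N=0$. Wang's duality gap, which we denote by $\Lambda_N^*$, is the same minimum over the best responses to the optimal multiplier. Hence $\Lambda_N\le\Lambda_N^*$.

## 3 Bounding the Price of Anarchy from Below

We first introduce the constants and state the two main theorems. We then compare them with the known upper bounds.

### 3.1 Preliminaries

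Let $\nu$ be the probability density $\psi(-\bar\mu^Tg,g)/\kappa$. It describes the impact of an indifferent participant. Let $\Sigma=\int gg^T\nu(g)\,dg$, and let $\Xi$ be an $M\times M$ matrix with independent columns drawn from $\nu$. Expanding the determinant gives $\mathbf E(\det\Xi)^2=M!\det\Sigma$. Define

$$\lambda=\frac{\mathbf E|\det\Xi|}{\mathbf E(\det\Xi)^2},\qquad \gamma_N=\frac{3M^2\log^2(1/r_N)}{2\pi^2\kappa N},$$

where $r_N=(\beta N)^{-1/2}$ in the penalty model and $r_N=1/N$ in the constrained model.

Let $K(t)=\{y\mid D_{\bar\mu}(y)\le t\}$. Its volume is $\omega_M(2t/\beta)^{M/2}$ in the penalty model and $t^M/(M!\prod_j\bar\mu_j)$ in the constrained model.

### 3.2 Main Results

**Theorem 1 (Loss at the Best Price)** *Let Assumptions 1 and 2 hold. Let $\epsilon_N\ge0$ be such that $V_N=\operatorname{vol}K(\epsilon_N+\gamma_N)$ is bounded. Let $Z_N$ be the number of priced allocations with $F(x)<\infty$ and $F(x)\le F^*+\epsilon_N$.*

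*(a) We have $\mathbf EZ_N\sim\lambda V_N$.*

*(b) If $V_N\to0$, then $\mathbf P(\Lambda_N\le\epsilon_N)\sim\lambda V_N$.*

**Theorem 2 (The Two Duality Gaps)** *Let Assumptions 1 and 2 hold.*

*(a) We have $(F^*-Q^*)/\gamma_N\to1$ in probability.*

*(b) In the penalty model, $\Lambda_N^*/\beta$ converges in distribution to*

$$\tfrac12\min_{\xi\in\{0,1\}^M}\|\Xi^*(\xi-U)\|^2.$$

*Here $\Xi^*$ has the law of $\Xi$ reweighted by $(\det\Xi)^2$, and $U$ is independent of it and uniform on $[0,1]^M$.*

The two constants in Theorem 1 have simple meanings. Near the origin, the residuals of priced allocations have density $\lambda$, however large the market is. A planner can remove almost all of a bounded residual at a cost of about $\gamma_N$. A priced allocation is therefore within $\epsilon$ of optimal roughly when its residual lies in $K(\epsilon+\gamma_N)$. The proofs are in Section 5.2.

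### 3.3 Consequences for the Asymptotic Price of Anarchy

Setting $\epsilon_N=0$ in Theorem 1(b) gives the probability of a fair price.

**Corollary 1 (Fair Prices)** *Under Assumptions 1 and 2,*

$$\mathbf P(\text{a fair price exists})\sim\begin{cases}\lambda\,\omega_M\left(\dfrac{3M^2\log^2(\beta N)}{4\pi^2\kappa\,\beta N}\right)^{M/2}&\text{in the penalty model,}\\[3mm] \dfrac{\lambda}{M!\prod_j\bar\mu_j}\left(\dfrac{3M^2\log^2N}{2\pi^2\kappa N}\right)^{M}&\text{in the constrained model.}\end{cases}$$

**Corollary 2 (Lower Bound for All Prices)** *Consider the penalty model under Assumptions 1 and 2, and let $\sigma^2=M(\det\Sigma)^{1/M}$. For every $\theta\in(0,1)$,*

$$\limsup_{N\to\infty}\ \mathbf P\Big(\Lambda_N\le\theta\,\frac{\beta M\sigma^2}{4\pi e^2}\Big)\le\theta^{M/2}.$$

*Proof.* By Cauchy–Schwarz and $M!\ge(M/e)^M$, we have $\lambda\le(M!\det\Sigma)^{-1/2}\le(e/\sigma^2)^{M/2}$. Also $\omega_M\le(2\pi e/M)^{M/2}$ and $\gamma_N/\beta\to0$. For the stated tolerance these bounds give $\lambda V_N\le\theta^{M/2}+o(1)$. Apply Theorem 1(a) and Markov's inequality. ■

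For comparison, $\Lambda_N^*\le\beta M\delta^2/8$ on every instance of the penalty model. Indeed, the relaxation to $[0,1]^N$ has value $Q^*$ and a solution with at most $M$ fractional coordinates. These belong to indifferent participants. Rounding them independently adds at most $\beta\delta^2/8$ each to the expected objective.

**Example 1 (Typical markets are within a constant factor of the worst case)** Let $g_i$ be uniform in the ball of radius $\delta$. Let $p_i$ be independent of it and uniform on $[-1,1]$. Take $f(y)=\frac\beta2\|y\|^2$ with $\beta$ fixed. Then $\bar\mu=0$ and $\sigma^2=\delta^2M/(M+2)$. Since $4\pi e^2<93$,

$$\frac{\beta M\delta^2}{93}\le\Lambda_N\le\Lambda_N^*\le\frac{\beta M\delta^2}{8}$$

with probability tending to one as $N\to\infty$ and then $M\to\infty$. Meanwhile $F^*-Q^*\to0$ in probability for each $M$. Since $|F^*|\le N$, no choice of price makes the normalized price of anarchy $o(1/N)$. The rate $1/N$ is the one observed in the experiments of [13], on a different random model.

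**Example 2 (The random knapsack)** Let the profits $-p_i$ and the weights $g_i$ be independent and uniform on $[0,1]$, with capacity $N/6$. Then $\bar\mu=\kappa=1$ and $\lambda=3/2$. The priced allocations are the initial segments in the order of profit per unit weight. The optimum is such a segment with probability $\sim9\log^2N/(4\pi^2N)$. The integrality gap is asymptotic in probability to $3\log^2N/(2\pi^2N)$.

The condition $\beta N\to\infty$ marks the threshold at which fair prices disappear. The next bound, an isolation argument in the manner of [2], shows that they exist with high probability when $\beta N\to0$.

**Proposition 1 (Weak Coupling)** *In the penalty model under Assumption 1, for any $\beta>0$, a fair price exists with probability at least $1-C\beta N$.*

*Proof.* Let $\phi_i(t)$ be the minimum of $F(x)-p_ix_i$ subject to $x_i=t$, with the other coordinates in $[0,1]$. This function is convex and does not involve $p_i$. Moreover, $\phi_i(t)-\frac\beta2\|g_i\|^2t^2$ is a minimum of affine functions. So $\phi_i$ has a $\beta\delta^2$-Lipschitz derivative.

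A relaxed optimum with $0<x_i<1$ requires $-p_i\in[\phi_i'(0),\phi_i'(1)]$, which has probability at most $C\beta$. If this happens for no $i$, then $F^*=Q^*$. By (2), the optimum is then a best response to the optimal multiplier. ■

## 4 The Cost of Central Coordination

We now determine how cheaply a planner can move the residual to a prescribed point. Take $n$ independent participants and a deterministic price $\mu$. For $w\in\Re^M$ and $r>0$, let

$$T_\mu(w,r)=\min\Big\{\sum_{i\in S}|h_i(\mu)|\ \Big|\ S\ne\emptyset,\ \|v_S-w\|\le r\Big\}.$$

The pair $(|h_i(\mu)|,v_i)$ has density $\psi(t-\mu^Tv,v)+\psi(-t+\mu^Tv,-v)$ at $(t,v)$. Bounded convergence gives two facts as $(\mu,t)\to(\bar\mu,0)$:

- The density of the switching cost at $t$ tends to $2\kappa$.
- The conditional density of $v_i$, given the cost $t$, stays bounded. It converges in $L^1$ to the symmetric density $\tilde\nu(v)=(\nu(v)+\nu(-v))/2$.

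Fix $a>0$ so small that $\tilde\nu$ gives mass at least $1/3$ to $\{v\mid e^Tv\ge2a\}$ for every unit vector $e$. Put $R_0=\delta^2/a$.

**Lemma 1** *Take $m$ independent vectors of norm at most $\delta$, whose densities are within $1/12$ of $\tilde\nu$ in $L^1$. With probability at least $1-Ce^{-cm}$, both of the following hold.*

*(a) For every unit vector $e$, at least $m/5$ of the vectors satisfy $e^Tv\ge a$.*

*(b) Every $u$ with $\|u\|\le am/10$ is within $R_0$ of a sum of at most $2\|u\|/a$ of the vectors.*

*Proof.* For (a), apply Hoeffding's inequality on an $(a/\delta)$-net of the unit sphere.

For (b), as long as $\|u\|>R_0$, subtract from $u$ an unused vector with $u^Tv\ge a\|u\|$. Then $\|u-v\|^2\le\|u\|^2-a\|u\|$, so the norm drops by at least $a/2$. Part (a) supplies enough vectors to finish. ■

**Lemma 2** *Let $L=M\log(1/r)$. Along any sequence with $r\to0$, $L^2/n\to0$, $\mu\to\bar\mu$ and $w$ bounded,*

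$$\frac{n\,T_\mu(w,r)}{L^2}\to\frac{3}{2\pi^2\kappa}\qquad\text{in probability.}$$

*Proof.* We first count the cheap sets. Multiply the switching costs by $2\kappa n$ and order them as $t_1\le t_2\le\cdots$. For $t=\mathcal O(L^2)$, the number of them below $t$ is binomial with mean $(1+o(1))t$. Fix a small $\zeta>0$. By Chernoff's bound, with high probability,

$$|t_k-k|\le\zeta k\qquad\text{for all }\sqrt L\le k\le L^2.$$

The ranks below $\sqrt L$ contribute only $\mathcal O(L)$ to a sum of costs or of ranks.

The number of sets of positive integers with sum at most $s$ is $\exp((1+o(1))\pi\sqrt{s/3})$. This is the Hardy–Ramanujan estimate for partitions into distinct parts [8]. Since $\zeta$ is arbitrary, for each fixed $\theta\in(0,1/2)$ we obtain

$$\frac1L\log\#\Big\{S\ \Big|\ \sum_{k\in S}t_k\le\theta L^2\Big\}\to\pi\sqrt{\theta/3}\qquad\text{in probability.} \tag{3}$$

With high probability all these sets have $\mathcal O(L)$ members. In what follows we condition on the costs, so that the $v_i$ are independent with bounded densities.

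*Lower bound.* Each nonempty set counted in (3) satisfies $\|v_S-w\|\le r$ with probability at most $Cr^M=Ce^{-L}$. If $\theta<3/\pi^2$, a union bound shows that with high probability none of them does.

*Upper bound.* Before conditioning, set aside two groups of $\lfloor\zeta n\rfloor$ participants. The remaining participants form the main group.

*Step 1: the main group covers a set of moderate volume.* By (3), with high probability this group has $k=\lceil e^L\rceil$ distinct subsets, each of size $\mathcal O(L)$ and of unscaled cost at most

$$\frac{1+\zeta}{1-2\zeta}\cdot\frac{3L^2}{2\pi^2\kappa n}. \tag{4}$$

Since $\tilde\nu$ has mean zero, $\mathbf E\|v_S\|=o(L)$ uniformly over these sets. So there is a sequence $d\to\infty$ with $d=o(L)$ such that, with high probability, half of the sums have norm at most $d$. Some unit ball, with center $u_0$ of norm at most $d+1$, then contains at least $kL^{-M}$ of the sums.

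The expected number of ordered pairs of our sets with $\|v_S-v_{S'}\|\le2r$ is at most $k+Ck^2r^M=\mathcal O(k)$. With high probability there are at most $kL$ such pairs. Let $O$ be the union of the balls of radius $r$ around the sums in the chosen unit ball. Cauchy–Schwarz, applied to the sum of their indicator functions, gives

$$\operatorname{vol}O\ge\frac{(kL^{-M}\omega_Mr^M)^2}{kL\,\omega_Mr^M}\ge\omega_ML^{-2M-1}.$$

*Step 2: the second group moves this set close to the target.* Apply Lemma 1 to the $\lceil Cd\rceil$ cheapest members of the second group. We get a set $S_2$ with $\|w-u_0-v_{S_2}\|\le R_0$. With high probability its scaled cost is $\mathcal O(d^2)=o(L^2)$. The set $O'=w-v_{S_2}-O$ lies in the ball of radius $R_0+2$ about the origin.

*Step 3: the third group hits it.* The convolution $\tilde\nu*\tilde\nu$ is continuous and positive at zero. Hence, for some even $j>2M+1$, the $j$-fold convolution of $\tilde\nu$ is bounded away from zero on that ball. The same holds for any $j$ uniformly bounded densities sufficiently close to $\tilde\nu$ in $L^1$.

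Let $m=\lceil L\rceil$, and split the $jm$ cheapest members of the third group into $j$ blocks of size $m$. Let $X$ count the ways to choose one member per block so that the sum lies in $O'$. Given the first two groups,

$$\mathbf EX\ge cm^j\operatorname{vol}O\to\infty.$$

Disjoint choices are independent. There are at most $jm^{2j-1}$ pairs of distinct choices that overlap. Both choices in such a pair succeed with probability at most $C(\operatorname{vol}O)^2$, because the second contains a vector absent from the first. Thus

$$\frac{\operatorname{Var}X}{(\mathbf EX)^2}\le\frac1{\mathbf EX}+\frac Cm\to0.$$

With high probability some choice succeeds, at scaled cost $\mathcal O(L)$.

Together, the three groups supply a nonempty set whose sum is within $r$ of $w$. Its cost is at most (4) plus $o(L^2/n)$. Let $\zeta\to0$. ■

**Lemma 3** *For every $W$ there are $c,\eta_0>0$ and $r_0\in(0,1/2]$ with the following property. If $\|w\|\le W$, $r\le r_0$ and $\|\mu-\bar\mu\|\le\eta_0$, then for all $n$ and all $s>0$,*

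$$\mathbf P\big(T_\mu(w,r)\ge s\big)\le2\exp\Big(-\frac{cn\min\{s,1\}}{\log^2(1/r)}\Big).$$

*Proof.* Suppose that $r$, $s$ and $\|\mu-\bar\mu\|$ are sufficiently small. Then a group of $n_0=\lceil L^2/(\kappa s)\rceil$ participants achieves a cost below $s$ with probability at least $1/2$. Otherwise a sequence of counterexamples would contradict Lemma 2. Disjoint groups give the bound $2^{-\lfloor n/n_0\rfloor}$. Larger values of $s$ follow by monotonicity, after decreasing $c$. ■

## 5 Counting the Priced Allocations

The hyperplanes $\{\mu\mid h_i(\mu)=0\}$ divide the price space into cells, one for each priced allocation. In this section we count the cells through their vertices and then prove the main theorems.

### 5.1 A Counting Formula

Almost surely, every set $B$ of $M$ participants has an invertible impact matrix $g_B$. There is then a unique price $\mu_B$ at which all of $B$ is indifferent, and almost surely no one else is indifferent there.

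Write the first coordinate vector as $e_1=\sum_{i\in B}\alpha_ig_i$. Almost surely every $\alpha_i$ is nonzero. Let $x^B$ be the best response to $\mu_B$ with $x_i^B=1\{\alpha_i<0\}$ for $i\in B$. Let $y_B$ be its residual. The restriction of $x^B$ to $B$ is a function $\xi(g_B)$ of $g_B$ alone.

The prices that support $x$ form the polyhedron

$$P(x)=\{\mu\mid(1-2x_i)h_i(\mu)\ge0\text{ for all }i\}.$$

By linear programming duality, $\mu_B$ is the unique minimizer of $e_1^T\mu$ on $P(x^B)$. So the map $B\mapsto x^B$ is injective. Conversely, if $P(x)$ is nonempty and bounded, the optimality conditions at a minimizing vertex show that $x=x^B$ for some $B$. Every nonempty $P(x)$ has a vertex, so there are $\mathcal O(N^M)$ priced allocations.

Let $H(\mu)=\int gg^T\psi(-\mu^Tg,g)\,dg$, which tends to $H=\kappa\Sigma$ as $\mu\to\bar\mu$. Let $\mathcal U$ be a closed ball about $\bar\mu$ with a small fixed radius $\eta$. We require that $H(\mu)\succeq H/2$ and $\mathbf P(h_i(\mu)<0)>0$ on $\mathcal U$. In the constrained model we also require $\bar\mu/2\le\mu\le2\bar\mu$.

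**Lemma 4** *Except on an event of negligible probability, $F^*<\infty$, and every best response $x$ to a price outside $\mathcal U$ satisfies $F(x)\ge F^*+cN$.*

*Proof.* Fix a small $\tau\in(0,a\eta]$. Except with exponentially small probability, at least $cN$ participants have $\tau/2<|h_i(\bar\mu)|<\tau$, and their vectors $v_i$ satisfy the conclusions of Lemma 1.

Let $\mu=\bar\mu-te$ with $\|e\|=1$ and $t\ge\eta$. Each of these participants with $e^Tv_i\ge a$ strictly prefers to switch at $\mu$. Identity (2) at $\bar\mu$ gives $F(x)\ge Q(\bar\mu)+cN$.

By Hoeffding's inequality, the best response to $\bar\mu$ has total impact within $N^{2/3}$ of $Nb$, except with negligible probability. Its residual is then $o(N)$, by Assumption 2. By Lemma 1(b), some $o(N)$ switches bring the residual within $R_0$ of $-R_0\mathbf 1$, where $D_{\bar\mu}=\mathcal O(1)$. Hence $F^*\le Q(\bar\mu)+o(N)$. ■

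We need the following form of the local limit theorem.

**Lemma 5** *Let $q_n\ge0$ be uniformly bounded functions with a common bounded support. Suppose that $q_n\to q\ne0$ in $L^1$, and that $\pi_n=\int q_n\le1$. Let $S_n$ be a sum of $n$ independent vectors, each with density part $q_n$ and remaining mass at zero. Apart from an exponentially small atom, $S_n$ has a density $s_n$, and*

$$\sup_u\Big|n^{M/2}s_n(u)-\varphi\Big(\frac{u-\mathbf ES_n}{\sqrt n}\Big)\Big|\to0.$$

*Here $\varphi$ is the centered Gaussian density with the limiting covariance of a summand.*

*Proof.* The case of exactly one nonzero summand contributes an exponentially small density. The part with at least two nonzero summands has Fourier transform bounded by

$$n^2|\hat q_n|^2(1-\pi_n+|\hat q_n|)^{n-2}.$$

Outside a fixed neighborhood of zero we have $|\hat q_n|\le\pi_n-c$ for large $n$, because $\hat q_n\to\hat q$ uniformly. By Plancherel's identity, this region contributes an exponentially small amount to the inversion integral.

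Inside a small neighborhood, the transform differs from the characteristic function of $S_n$ by an exponentially small amount. The latter is bounded by $e^{-cn\|t\|^2}$, as the limiting covariance is nonsingular. Center the sum, rescale $t$ by $\sqrt n$, and apply dominated convergence. ■

In the next lemma, $\mathcal E(\mu,g_B,y)$ is a jointly measurable family of events, which may depend on $N$. The events concern the $N-M$ participants outside $B$. We say that $B$ is *selected* if $\mu_B\in\mathcal U$ and $\mathcal E(\mu_B,g_B,y_B)$ occurs.

**Lemma 6** *(a) Suppose that $\mathcal E(\mu,g_B,y)$ depends only on the first third of the participants outside $B$, and has probability at most $\chi(y)$. Then the expected number of selected sets is at most $C\int\chi(y)^{1/2}dy$ plus a negligible term.*

*(b) Suppose that $\mathcal E(\mu,g_B,y)$ is determined by the participants with $|h_i(\mu)|\le\log^3N/N$. Suppose that its probability tends to one along every sequence with $\mu\to\bar\mu$ and $y$ bounded. Let $A_N(g_B)$ be subsets of a fixed ball, with volumes $\mathcal O(V_N)$, where $V_N\ge cN^{-M}$. Then the expected number of selected sets with $y_B\in A_N(g_B)$ is*

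$$\frac{\mathbf E\big[|\det\Xi|\operatorname{vol}A_N(\Xi)\big]}{\mathbf E(\det\Xi)^2}+o(V_N).$$

*Proof.* Change variables from $(p_i)_{i\in B}$ to $\mu_B$. The expected count equals

$$\binom NM\int_{\mathcal U}\int|\det g_B|\prod_{i\in B}\psi(-\mu^Tg_i,g_i)\ \Pi(\mu,g_B)\,dg_B\,d\mu, \tag{5}$$

where $\Pi(\mu,g_B)$ is the probability, over the other participants, that $B$ is counted. Given $(\mu,g_B)$, we have $y_B=Y_\mu+g_B\xi(g_B)$, where

$$Y_\mu=\sum_{i\notin B}g_i1\{h_i(\mu)<0\}-z(\mu).$$

Integrating first in $p$ gives

$$\mathbf EY_\mu-\mathbf EY_{\mu'}=-(N-M)\int_0^1H(\mu'+s(\mu-\mu'))\,ds\,(\mu-\mu')-z(\mu)+z(\mu'). \tag{6}$$

In particular, $\|\mathbf EY_\mu-\mathbf EY_{\mu'}\|\ge cN\|\mu-\mu'\|$ on $\mathcal U$.

(a) Let $d(\mu,y)=\|y-g_B\xi(g_B)-\mathbf EY_\mu\|$. Split the other participants into thirds. If $y_B=y$, the sum over one of the thirds deviates from its mean by at least $d/3$. By Hoeffding's inequality and Cauchy–Schwarz, this deviation and $\mathcal E(\mu,g_B,y)$ occur together with probability at most $C\chi(y)^{1/2}e^{-cd^2/N}$.

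Whichever third deviates, one of the last two thirds is involved in neither event. By Lemma 5 and the compactness of $\mathcal U$, its sum has density at most $CN^{-M/2}$, apart from a negligible atom. Integrating over this sum first, we obtain, up to a negligible term,

$$\Pi(\mu,g_B)\le CN^{-M/2}\int\chi(y)^{1/2}e^{-c\,d(\mu,y)^2/N}dy. \tag{7}$$

By (6), the set $\{\mu\in\mathcal U\mid d(\mu,y)\le t\}$ has diameter at most $Ct/N$. Hence $\int_{\mathcal U}e^{-cd^2/N}d\mu\le CN^{-M/2}$ for every $y$. Substituting in (5) proves (a).

(b) The map $\mu\mapsto\mathbf EY_\mu$ is the gradient of a function that is $cN$-strongly concave on $\mathcal U$. Since $\mathbf EY_{\bar\mu}=o(N)$, it vanishes at a point $\mu_N\to\bar\mu$. Write $\mu=\mu_N+u/\sqrt N$. By (6) and (7), the region $\|u\|>k$ contributes at most

$$CV_N\int_{\|u\|>k}e^{-c\|u\|^2}du+o(V_N).$$

For $\|u\|\le k$, equation (6) gives $\mathbf EY_\mu=-\sqrt N(Hu+o(1))$. Condition on the identities and the data of the participants with $|h_i(\mu)|\le\log^3N/N$. Except with negligible probability there are at most $N^{1/4}$ of them. In that case the conditioning changes the mean of $Y_\mu$ by $\mathcal O(N^{1/4})$.

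The remaining summands are independent and satisfy the hypotheses of Lemma 5. So the conditional density of $y_B$ is $N^{-M/2}(\varphi(Hu)+o(1))$, uniformly on bounded sets. The conditioning determines the events $\mathcal E$, and their probability tends to one. Therefore

$$\Pi(\mu,g_B)=N^{-M/2}\big(\varphi(Hu)\operatorname{vol}A_N(g_B)+o(V_N)\big).$$

Substitute this in (5), let $N\to\infty$, and then let $k\to\infty$. The claim follows from $\int\varphi(Hu)\,du=1/\det H$ and $M!\det H=\kappa^M\mathbf E(\det\Xi)^2$. ■

### 5.2 Proofs of the Main Results

We drop the subscript $N$ from $\epsilon$, $\gamma$, $r$ and $V$. We put $\ell=\epsilon+\gamma$ and $r'=r\log^3(1/r)$. Note that $\log(1/r')\sim\log(1/r)$ and $V\ge cr^M\ge cN^{-M}$. We call $x$ *good* if $F(x)<\infty$ and $F(x)\le F^*+\epsilon$.

Fix $B$, write $\mu=\mu_B\in\mathcal U$ and $y=y_B$, and compute $T_\mu$ from the participants outside $B$. We use two consequences of (2). First, $D_\mu\le C/N$ on $[-2r,0]^M$, so

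$$F^*-Q(\mu)\le T_\mu(-y-r\mathbf 1,r)+C/N. \tag{8}$$

Second, for large $N$ we have $D_\mu\ge\gamma$ outside the ball of radius $r'$. Suppose that $\|y+v_S\|>r'$ for every nonempty $S\subset B$. Then every $x'\ne x^B$ satisfies

$$F(x')-Q(\mu)\ge\min\Big\{\gamma,\ \min_{S\subset B}T_\mu(-y-v_S,r')\Big\}. \tag{9}$$

If also $\|y\|>r'$, then (9) holds for $x'=x^B$ too.

**Proof of Theorem 1(a)**

By Lemma 4, $\mathbf EZ_N$ differs by a negligible amount from the expected number of sets $B$ with $\mu_B\in\mathcal U$ and $x^B$ good. Fix $\zeta\in(0,1)$. We have $\operatorname{vol}K(t\ell)=t^\alpha V$, where $\alpha=M/2$ in the penalty model and $\alpha=M$ in the constrained model.

*Lower bound.* Let $A_N(g_B)$ be $K((1-\zeta)\ell)$ with the balls of radius $r'$ around the points $-v_S$, $\emptyset\ne S\subset B$, removed.

For invertible $g_B$, the removed fraction of the volume tends to zero. Indeed, for large $N$ such a ball meets $K(\ell)$ only if $V\ge c\|v_S\|^M$, while the volume of the ball tends to zero.

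Let $\mathcal E$ be the event that

$$D_\mu\le(1+\zeta/2)D_{\bar\mu}\qquad\text{and}\qquad T_\mu(-y-v_S,r')\ge(1-\zeta/2)\gamma\ \text{ for all }S\subset B.$$

By Lemma 2, this event meets the conditions of Lemma 6(b). If $B$ is selected and $y\in A_N(g_B)$, then

$$F(x^B)-Q(\mu)=D_\mu(y)\le\epsilon+(1-\zeta/2)\gamma,$$

so $x^B$ is good by (9). Hence $\mathbf EZ_N\ge(\lambda(1-\zeta)^\alpha-o(1))V$.

*Upper bound.* Fix $t_1\ge8$, and let $R$ be a large constant chosen in case (iv). We take $\eta\le\eta_0$, where Lemma 3 is applied with $W=R+\sqrt M$. We distinguish four ranges of the residual.

(i) Let $y\in K((1+\zeta)\ell)$. By Lemma 6(b), the expected number of all such sets $B$ is $(\lambda(1+\zeta)^\alpha+o(1))V$.

(ii) Let $y\in K(t_1\ell)\setminus K((1+\zeta)\ell)$. Let $\mathcal E$ be the event that

$$D_\mu\ge(1-\zeta/4)D_{\bar\mu}\qquad\text{and}\qquad T_\mu(-y-r\mathbf 1,r)\le(1+\zeta/4)\gamma.$$

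On $\mathcal E$, inequality (8) gives $F(x^B)-F^*\ge\epsilon+\zeta\gamma/4-C/N>\epsilon$. By Lemmas 2 and 6(b), the expected counts in this range with and without the requirement $\mathcal E$ differ by $o(V)$. So the good allocations in this range contribute $o(V)$.

(iii) Let $\|y\|\le R$ and $D_{\bar\mu}(y)=t\ell$ with $t_1<t<\infty$. Since $D_\mu\ge D_{\bar\mu}/2$, inequality (8) shows that a good $x^B$ has $T_\mu(-y-r\mathbf 1,r)\ge t\gamma/4$. This remains true when only the first third of the other participants may switch. By Lemma 3, that event has probability at most $2e^{-ct}$ plus a negligible term. Lemma 6(a) bounds the contribution by

$$CV\int_{t_1}^\infty t^{\alpha-1}e^{-ct}\,dt+o(V).$$

(iv) Let $\|y\|>R$. Note that always $\|y\|\le CN$.

In the penalty model, $\epsilon=\mathcal O(\beta)$. Let $w=-y/\|y\|$. A shift within $1/2$ of $w$ lowers $D_\mu$ by at least $\frac\beta2(\|y\|-\frac14)$. For large $R$, a good $x^B$ therefore has $T_\mu(w,r_0)\ge\beta\|y\|/4$. By Lemmas 3 and 6(a), the contribution is at most $Ce^{-c\beta N}$ plus a negligible term. This is $o(V)$, because $V\ge c(\beta N)^{-M/2}$.

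In the constrained model, $\epsilon=\mathcal O(1)$. A good $x^B$ has $y\le0$, and $y_j\le-R/\sqrt M$ for some $j$. Let $w=(R/\sqrt M)e_j-\mathbf 1$. A shift within $1/2$ of $w$ preserves feasibility, and for large $R$ it lowers $D_\mu$ by at least $\epsilon+1$. So a good $x^B$ has $T_\mu(w,r_0)\ge1$. By Lemmas 3 and 6(a), the contribution is negligible.

Add the four contributions and divide by $V$. Then let $N\to\infty$, $t_1\to\infty$ and $\zeta\to0$, in this order. ■

**Proof of Theorem 1(b)**

The upper bound follows from part (a) and Markov's inequality. For the lower bound, we refine the selection in the lower bound of part (a), so that $x^B$ is the only good priced allocation.

Let $\varrho$ be the largest norm of a point of $K(4\ell)$. Then $\varrho\to0$. Put $m=\log\log(1/\varrho)$. Replace $A_N(g_B)$ by the empty set if $\|v_S\|\le2\varrho$ for some nonempty $S\subset B$. Add two requirements to $\mathcal E$:

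1. For every unit vector $e$, some $i\notin B$ has $|h_i(\mu)|<am/(\delta N)$ and $e^Tv_i\ge a$.
2. Every set $S\not\subset B$ whose members all have $|h_i(\mu)|\le m/N$ satisfies $\|v_S\|>2\varrho$.

The first holds with high probability by Lemma 1(a). For the second, with high probability there are only $2^{\mathcal O(m)}$ such sets. Given the costs, each fails with probability at most $C\varrho^M$. So the expected count is still at least $(\lambda(1-\zeta)^\alpha-o(1))V$.

Suppose that $B$ is counted and that another priced allocation $x'$ is good. Let $S$ be the set on which $x'$ and $x^B$ differ. By (2), $D_\mu(y+v_S)\le D_\mu(y)+\epsilon\le2\ell$. Thus $y$ and $y+v_S$ both lie in $K(4\ell)$, and $\|v_S\|\le2\varrho$. By our requirements, some member of $S$ has switching cost above $m/N$.

Let $x'$ be a best response to $\mu-te$, where $t\ge0$ and $\|e\|=1$. Every $i\in S$ satisfies $|h_i(\mu)|\le te^Tv_i$. Hence $t>m/(\delta N)$, and $e^Tv_i\ge0$ for all $i\in S$. The participant in the first requirement then strictly prefers to switch, so it belongs to $S$. This gives $\|v_S\|\ge e^Tv_S\ge a$, a contradiction for large $N$.

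So at most one set $B$ is counted, and the expected count is a lower bound on $\mathbf P(\Lambda_N\le\epsilon)$. Let $\zeta\to0$. ■

**Proof of Theorem 2**

Call $B$ *clearing* if $\mu_B\in\mathcal U$ and $y_B$ lies in

$$A(g_B)=\{g_B(\xi(g_B)-u)\mid u\in(0,1)^M\}.$$

In that case zero is interior to the superdifferential $Y_{\mu_B}+g_B[0,1]^M$ of $Q$ at $\mu_B$. So $\mu_B$ is the unique optimal multiplier, and there is at most one clearing set. Since $\operatorname{vol}A(g_B)=|\det g_B|$, Lemma 6(b) shows that the expected number of clearing sets tends to one. Hence one exists with high probability.

(a) Remove from $A(g_B)$ the balls of radius $r'$ around all points $-v_S$, $S\subset B$. Require also that the values of $T_\mu$ in (8) and (9) lie between $(1-\zeta)\gamma$ and $(1+\zeta)\gamma$. By Lemmas 2 and 6(b), the expected count still tends to one. With high probability, (8) and (9) therefore give

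$$(1-\zeta)\gamma\le F^*-Q^*\le(1+\zeta)\gamma+C/N.$$

Since $N\gamma\to\infty$, part (a) follows.

(b) Apply Lemma 6(b) to the part of $A(g_B)$ on which $(g_B,u)$ lies in a given Borel set. This shows that the pair $(g_B,u)$ of the clearing set converges in distribution to $(\Xi^*,U)$. The best responses to $\mu_B$ have residuals $g_B(\xi-u)$ with $\xi\in\{0,1\}^M$. By (2),

$$\Lambda_N^*=\frac\beta2\min_\xi\|g_B(\xi-u)\|^2-(F^*-Q^*).$$

By part (a), the last term is $o(\beta)$ in probability. ■

## 6 Concluding Remarks

We can now answer the question of Section 1 for markets that satisfy Assumptions 1 and 2. In the penalty model, a free choice of price leaves a loss of the same order as the dual multiplier does. In Example 1 this loss is within an absolute factor of the worst-case bound. An exactly fair price exists with the small probability given in Corollary 1.

The reason is that a growing market gives a planner more and more ways to balance the common goods. The allocations that prices can reach remain at a fixed density $\lambda$.

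Our results are limited to on/off participants and fixed $M$. We have not identified the distribution of $\Lambda_N/\beta$ beyond its lower tail and the bounds above. Nor have we found the probability of a fair price in the critical regime, where $\beta N$ tends to a positive constant.

## References

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3), 1976.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[3] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

[4] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming*, 197, 2023.

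[5] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *Proceedings of SODA*, 2023.

[6] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14(1), 1989.

[7] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *Proceedings of STOC*, 1984.

[8] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, 17, 1918.

[9] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *Proceedings of STOC*, 2016. arXiv:1511.00925.

[10] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, volume 1. Birkhäuser, 1982.

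[11] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[12] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

[13] M. Wang. Vanishing price of anarchy in large coordinative nonconvex optimization. Manuscript. Journal version: Vanishing price of decentralization in large coordinative nonconvex optimization, *SIAM Journal on Optimization*, 27(3), 2017.

[14] Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization. arXiv:2503.02464.
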